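\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{times}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cc}{\mathfrak{c}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\non}{non}
\DeclareMathOperator{\cof}{cof}
\let\emptyset\varnothing

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Whispers Confound the Oracle of DLphi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Oracle of DLphi almost surely recovers the labels of random test points from all other labels, with no assumption on the labelling. We determine how much of this survives if an adversary perturbs the training labels by at most $\delta$ almost everywhere. For labels in a compact metric space, the optimal error is the largest Chebyshev radius of a $\delta$-connected component. For labels in $[0,1]$, it is $1/2$ for every $\delta>0$, so no method improves on a constant guess. The same holds for noise that is bounded by $\delta$ at every single point, provided that $\diamondsuit_{\cc}$ holds or $\cof(\mathcal N)<\cc$. Hence, not even for such noise can ZFC prove that a robust oracle exists.
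\end{abstract}

\section{Introduction}

Oracles are known to be sensitive to the exact wording of a question. We show that this cannot be cured, even with the full strength of the axiom of choice.

Alfke et al.\ \cite{DLphi} consider an arbitrary labelling $f\colon[0,1]^d\to[0,1]$ and hide its values at finitely many random points. From the remaining values, they build a neural network which is almost surely correct at the hidden points. Their tongue-in-cheek moral is that enough data make up for any lack of quality. However, their construction reads every training label with infinite precision. One would hope for an improved oracle whose error is small whenever the errors in the training labels are small. For labels in a finite set, rounding achieves this. For measurable labellings, local averaging does.

In general, there is no such improvement. \emph{For every predictor and every $\delta>0$, there is one labelling such that, on a set of test points of outer measure one, noise of size $\delta$ causes an error of at least $1/2$.} A predictor that ignores the data and always answers $1/2$ is therefore optimal.

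If the noise is measured by its essential supremum, we prove this in ZFC and find the optimal error for every compact label space (Theorem \ref{thm:ess}). If it is measured by its supremum, the adversary is much weaker. Nonetheless, we obtain the same conclusion under either of two standard hypotheses, and a dense set of failures in ZFC (Theorem \ref{thm:unif}). Two examples show that neither the order of the quantifiers nor the word ``outer'' can be improved (Proposition \ref{prop:sharp}).

\subsection{Related work}

The oracle of \cite{DLphi} descends from the Gabay--O'Connor hat strategy \cite{HTintro} and the predictor of Hardin and Taylor \cite{HTfuture}. The robustness of such predictors has been studied with respect to distortions of the domain \cite{BV,CE}. Other impossibility results assume that the strategies are measurable \cite{Eldredge} or drop the axiom of choice \cite{HTintro,Glazer}. We perturb the labels, keep the axiom of choice, and allow all predictors. We know of no earlier result on noise in this model.

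The closest work comes from nonlinear functional analysis. Kalton \cite{Kalton} proved that the quotient map $\ell_\infty\to\ell_\infty/c_0$ has no uniformly continuous right inverse, and Messerschmidt \cite{Mess} extended this to many ideals on $\N$. Pelant bounded from below the order of uniform covers of $\ell_\infty(\Gamma)$ for uncountable $\Gamma$; see \cite{Pelant} and \cite[Theorem 15]{HJS}. We take from Pelant and Kalton the idea of using interlacing chains of sets, and Lemma \ref{lem:secure} adapts Kalton's stabilisation argument to partial orders. Fusion along closed unbounded sets with the help of $\diamondsuit$ is a forcing technique due to Kanamori \cite{Kanamori}.

Two difficulties separate our problem from these results. First, the errors must form a set of full outer measure, so uncountably many predictions have to be spoiled at prescribed places. Under the continuum hypothesis, Kalton's argument can be repeated one cardinal higher to give Corollary \ref{cor:stable}(ii); we need no such assumption. Second, in Theorem \ref{thm:unif} there is no quotient space. The predictor may react to each individual training label, and so it sees every step taken against it at the other test points.

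\subsection{Notation}

We work in ZFC and fix integers $d,k\geq1$. The cube $\Omega\coloneqq[0,1]^d$ and its powers carry Lebesgue measure, with outer measure $\mu^*$. A set has outer measure one if and only if it meets every compact set of positive measure. By Fubini's theorem, applied to a Borel superset,
\begin{equation}\label{eq:fubini}
\mu^*(Z)=1 \text{ and } \mu^*(B_z)=1 \text{ for all } z\in Z
\quad\Longrightarrow\quad
\mu^*\Big(\bigcup_{z\in Z}\{z\}\times B_z\Big)=1.
\end{equation}
Labels lie in a non-empty compact metric space $(M,\rho)$. A \emph{labelling} is any map $\Omega\to M$.

We write $\cc=2^{\aleph_0}$. The least size of a non-null set is $\non(\mathcal N)$. The least size of a family of null sets such that every null set is contained in one of its members is $\cof(\mathcal N)$. A \emph{club} in a regular uncountable cardinal is a closed unbounded subset, and a set is \emph{stationary} if it meets every club. The principle $\diamondsuit_{\cc}$ says that $\cc$ is regular and that there are maps $h_\beta\colon\beta\to\cc$, for $\beta<\cc$, such that $\{\beta: h|_\beta=h_\beta\}$ is stationary for every $h\colon\cc\to\cc$. It holds if $V=L$ \cite{Jensen} and if $\cc=2^{\aleph_1}=\aleph_2$ \cite{Shelah}. Standard facts on these notions can be found in \cite{Jech}.

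\section{Staircase Labellings}

The noise level interacts with the label space through the following quantity.

\begin{definition}
Let $\delta>0$. Two points of $M$ lie in the same \emph{$\delta$-component} if they are joined by a finite sequence in $M$ whose consecutive terms have distance at most $\delta$. For $\emptyset\neq F\subseteq M$, we set
\[
\rad F\coloneqq\min_{z\in M}\,\sup_{a\in F}\rho(z,a),
\qquad
r_\delta(M)\coloneqq\max\{\rad C: C\text{ is a $\delta$-component of }M\}.
\]
\end{definition}

By compactness, there are only finitely many $\delta$-components. By passing to finite nets, we see that $r_\delta(M)$ is the supremum of $\rad F$ over all finite sets $F$ contained in a single $\delta$-component.

From now on, we fix $\delta>0$ and such a set $F=\{a_1,\dots,a_m\}$. For each $z\in M$, we choose an index $J(z)$ with
\begin{equation}\label{eq:J}
\rho\big(z,a_{J(z)}\big)\geq\rad F.
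\end{equation}
Put $o\coloneqq a_1$. Repeating terms if necessary, we find $n\geq1$ and sequences $\gamma_j(0),\dots,\gamma_j(n)$ in $M$, with steps of length at most $\delta$, such that $\gamma_j(0)=a_j$ and $\gamma_j(n)=o$. The main example is $M=[0,1]$ and $F=\{0,1\}$, where $\rad F=r_\delta(M)=1/2$.

A \emph{partial function} will always mean a map from a subset of $\Omega$ to $\{1,\dots,m\}$. We order partial functions by inclusion.

\begin{definition}
The \emph{staircase} of a chain $\mathbf p=(p_1\subseteq\dots\subseteq p_n)$ of partial functions is the labelling
\[
f_{\mathbf p}(y)\coloneqq
\begin{cases}
\gamma_{p_\ell(y)}(\ell-1)&\text{if $\ell$ is least with }y\in\dom p_\ell,\\
o&\text{if }y\notin\dom p_n.
\end{cases}
\]
\end{definition}

Thus $p_1(y)=j$ implies $f_{\mathbf p}(y)=a_j$, while a point that enters the chain one step later moves by at most $\delta$.

\begin{lemma}\label{lem:interlace}
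If $v_1\subseteq p_1\subseteq v_2\subseteq p_2\subseteq\dots\subseteq v_n\subseteq p_n$, then $\rho(f_{\mathbf v}(y),f_{\mathbf p}(y))\leq\delta$ for all $y\in\Omega$.
\end{lemma}
\begin{proof}
If $y$ enters $\mathbf v$ at index $\ell$ with value $j$, then it enters $\mathbf p$ at index $\ell-1$ or $\ell$ with the same value. If it never enters $\mathbf v$, then it enters $\mathbf p$ at index $n$ or never. In each case, the two labels are equal or are consecutive terms of some $\gamma_j$.
\end{proof}

The second tool lets us settle the behaviour of a predictor on a staircase before the staircase is known.

\begin{definition}
Let $\mathcal C$ be a family of partial functions, and let $\varphi$ map the chains of length $n$ in $\mathcal C$ to $\{1,\dots,m\}$. A \emph{position} of length $\ell\in\{0,\dots,n\}$ is a tuple $(v_1,\dots,v_\ell;u)$ of members of $\mathcal C$ with $v_1\subseteq\dots\subseteq v_\ell\subseteq u$. For $\ell=0$, we just write $(u)$. We define when a position is \emph{$j$-secure} by downward recursion on $\ell$:
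\begin{itemize}
\item for $\ell=n$, it means that $\varphi(v_1,\dots,v_n)=j$;
\item for $\ell<n$, it means that for every $q\in\mathcal C$ with $q\supseteq u$ there is a $j$-secure position $(v_1,\dots,v_\ell,v_{\ell+1};u')$ with $v_{\ell+1}\supseteq q$. We refer to the choice of such a position as \emph{advancing past $q$}.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:secure}
For every position $(v_1,\dots,v_\ell;u)$, there are $u'\supseteq u$ in $\mathcal C$ and $j$ such that $(v_1,\dots,v_\ell;u')$ is $j$-secure.
\end{lemma}
\begin{proof}
We use downward induction, the case $\ell=n$ being trivial. Let $\ell<n$ and suppose that the claim fails. Put $q_0\coloneqq u$. For $j=1,\dots,m$ in turn, the position $(v_1,\dots,v_\ell;q_{j-1})$ is not $j$-secure. So there is $q_j\supseteq q_{j-1}$ in $\mathcal C$ such that no position $(v_1,\dots,v_\ell,v;u')$ with $v\supseteq q_j$ is $j$-secure. Then no position $(v_1,\dots,v_\ell,q_m;u')$ is $j$-secure for any $j$. This contradicts the induction hypothesis for $(v_1,\dots,v_\ell,q_m;q_m)$.
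\end{proof}

\section{Main Results}

It suffices to spoil the prediction at one of the $k$ test points, so we only ask for the label of the first.

\begin{definition}
A \emph{predictor} is a map $P\colon\Omega^k\times M^\Omega\to M$ such that, for each $X=(x_1,\dots,x_k)$, the value $P(X,g)$ depends only on the restriction of $g$ to $\Omega\setminus\{x_1,\dots,x_k\}$. For a labelling $f$, its errors at noise level $\delta$ are
\begin{align*}
\err_\delta(f,X)&\coloneqq\sup\big\{\rho(P(X,g),f(x_1)) : \rho(f(y),g(y))\leq\delta\text{ for all }y\big\},\\
\err^{\mathrm{ess}}_\delta(f,X)&\coloneqq\sup\big\{\rho(P(X,g),f(x_1)) : \rho(f(y),g(y))\leq\delta\text{ for almost all }y\big\}.
\end{align*}
\end{definition}

Clearly, $\err_\delta\leq\err_\delta^{\mathrm{ess}}$. No measurability is required of $P$. In particular, one may train a neural network on the visible data in any way, evaluate it at $x_1$, and clip the result to $[0,1]$. In this language, \cite{DLphi} provides a predictor such that, for every $f$, we have $\err_0(f,X)=0$ unless $x_1$ belongs to a finite set depending on $f$. For positive noise, the optimal guarantee is as follows.

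\begin{theorem}\label{thm:ess}
Let $\delta>0$.
\begin{enumerate}
\item[(i)] There is a predictor such that, for every labelling $f$, we have $\err^{\mathrm{ess}}_\delta(f,X)\leq r_\delta(M)$ for almost all $X$.
\item[(ii)] For every predictor and every non-empty finite subset $F$ of a $\delta$-component, there is a labelling $f$ such that
\[
\mu^*\big\{X\in\Omega^k:\err^{\mathrm{ess}}_\delta(f,X)\geq\rad F\big\}=1.
\]
\end{enumerate}
Consequently, the smallest error that can be guaranteed almost surely is exactly $r_\delta(M)$. For $M=[0,1]$, it is $1/2$.
\end{theorem}

\begin{proof}
For (i), we apply the idea of \cite{DLphi} to components. Let $\pi(a)$ be the $\delta$-component of $a$. Choose a representative from each class of component-valued maps on $\Omega$ modulo equality almost everywhere. If $h$ represents $\pi\circ g$, let $P(X,g)$ be a fixed point of $M$ attaining the minimum in the definition of $\rad h(x_1)$. Whenever $\rho(f,g)\leq\delta$ almost everywhere, $\pi\circ f$ and $\pi\circ g$ have the same representative $h$. Since $f(x_1)\in h(x_1)$ for almost all $x_1$, the claim follows.

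For (ii), we shall build a single staircase that interlaces, up to null sets, with a separate misleading staircase for each of many test tuples.

\medskip\noindent\emph{Step 1: Columns and cells.}
By a measure-preserving Borel isomorphism \cite[Theorem 17.41]{Kechris}, we identify $\Omega$ with $\mathbb T^2$, where $\mathbb T=\R/\mathbb Z$. Let $\kappa\coloneqq\non(\mathcal N)$. This cardinal is uncountable, but need not be regular.

Let $Z\subseteq\mathbb T$ be the group generated by the rationals and a non-null set of size $\kappa$. Then $|Z|=\kappa$. A measurable hull of $Z$ is invariant, up to null sets, under all rational rotations, so $\mu^*(Z)=1$. There are also pairwise disjoint sets $W_\xi\subseteq\mathbb T$, for $\xi<\kappa$, each of size $\kappa$ and outer measure one. Indeed, if $\kappa<\cc$, we take distinct cosets of $Z$. If $\kappa=\cc$, we take $\cc$ disjoint Bernstein sets.

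Enumerate $Z=\{z_i:i<\kappa\}$ without repetition. We call the sets $\{z_i\}\times W_\xi$, for $\xi<\kappa$, the \emph{cells of column $i$}. Let $Y$ be the union of all cells, so that $|Y|=\kappa$. By the minimality of $\kappa$,
\begin{equation}\label{eq:null}
\text{for every $\alpha<\kappa$, the union of the columns $i<\alpha$ is null.}
\end{equation}

A \emph{condition} is a partial function with domain in $Y$ which, for every $i$, meets at most $|i|+\aleph_0$ cells of column $i$. Conditions have the following properties.
\begin{enumerate}
\item[(a)] The union of a countable increasing sequence of conditions is a condition.
\item[(b)] Suppose that we extend a condition in $\kappa$ steps, changing only the columns $i\geq\alpha$ at step $\alpha$ and taking unions at limits. Then all these unions, including the final one, are conditions. Indeed, column $i$ changes only at the steps $\alpha\leq i$, and each adds at most $|i|+\aleph_0$ cells.
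\item[(c)] For every condition $p$, there is a set $A\subseteq Y\setminus\dom p$ consisting of one cell from each column, because $|i|+\aleph_0<\kappa$. By \eqref{eq:fubini}, the sets $A$, $Y$ and $A\times Y^{k-1}$ have outer measure one.
\end{enumerate}

\noindent\emph{Step 2: Securing the predictions.}
Enumerate $Y^k=\{X_\alpha:\alpha<\kappa\}$, and let $y_\alpha$ be the first coordinate of $X_\alpha$. Write $q^\alpha$ for the restriction of a condition $q$ to the columns $i\geq\alpha$, and let $\mathcal C_\alpha$ be the family of all these restrictions. Positions for $\alpha$ refer to $\mathcal C_\alpha$ and to
\[
\varphi_\alpha(\mathbf v)\coloneqq J\big(P(X_\alpha,f_{\mathbf v})\big).
\]
Start with the empty condition and run through all $\alpha<\kappa$. If $q$ is the current condition at step $\alpha$, Lemma \ref{lem:secure} gives $u\supseteq q^\alpha$ in $\mathcal C_\alpha$ and an index $j_\alpha$ such that $(u)$ is $j_\alpha$-secure. Record this position for $\alpha$, and replace $q$ by $q\cup u$. By (b), we end with a condition $q_0$.

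\medskip\noindent\emph{Step 3: Choosing the true labels.}
For a condition $p$, set
\[
E(p)\coloneqq\{X_\alpha:y_\alpha\in\dom p\text{ and }p(y_\alpha)=j_\alpha\}.
\]
This set grows with $p$. Choose conditions $q_0\subseteq q_1\subseteq q_2\subseteq\cdots$ such that
\[
\mu^*(E(q_{t+1}))\geq\sup_{p\supseteq q_t}\mu^*(E(p))-2^{-t},
\]
and let $p_0$ be their union. It is a condition by (a), and no condition $p\supseteq p_0$ satisfies $\mu^*(E(p))>\mu^*(E(p_0))$.

We claim that $\mu^*(E(p_0))=1$. Otherwise, some measurable set $K$ of positive measure is disjoint from $E(p_0)$. Take $A$ for $p_0$ as in (c). Then $K\cap(A\times Y^{k-1})$ is not null, so for some $j$ the set
\[
B\coloneqq\{X_\alpha\in K:y_\alpha\in A,\ j_\alpha=j\}
\]
is not null. Extend $p_0$ to a condition $p$ by giving it the value $j$ on $A$. As $K$ is measurable, $\mu^*(E(p))\geq\mu^*(E(p_0))+\mu^*(B)$, which is a contradiction.

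\medskip\noindent\emph{Step 4: Building the staircase.}
For $\ell=1,\dots,n$, start with $p_{\ell-1}$ and run through all $\alpha<\kappa$ again. At step $\alpha$, the restriction $q^\alpha$ of the current condition extends the last entry of the position recorded for $\alpha$. Advance that position past $q^\alpha$, record the resulting $j_\alpha$-secure position $(v_{\alpha,1},\dots,v_{\alpha,\ell};u')$, and replace $q$ by $q\cup u'$. By (b), the result of this pass is a condition $p_\ell$.

After $n$ passes, the chain $\mathbf v_\alpha=(v_{\alpha,1},\dots,v_{\alpha,n})$ satisfies $\varphi_\alpha(\mathbf v_\alpha)=j_\alpha$ and
\[
v_{\alpha,1}\subseteq p_1^\alpha\subseteq v_{\alpha,2}\subseteq p_2^\alpha\subseteq\dots\subseteq v_{\alpha,n}\subseteq p_n^\alpha
\]
for every $\alpha$. Let $f$ be the staircase of $(p_1,\dots,p_n)$, and put $g_\alpha\coloneqq f_{\mathbf v_\alpha}$. By Lemma \ref{lem:interlace}, we have $\rho(f,g_\alpha)\leq\delta$ outside the columns $i<\alpha$, and hence almost everywhere by \eqref{eq:null}. If $X_\alpha\in E(p_0)$, then $p_1(y_\alpha)=j_\alpha$, so $f(y_\alpha)=a_{j_\alpha}$. On the other hand, $J(P(X_\alpha,g_\alpha))=j_\alpha$. By \eqref{eq:J}, we conclude that $\err_\delta^{\mathrm{ess}}(f,X)\geq\rad F$ for all $X\in E(p_0)$.
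\end{proof}

This proof discards a null set of training labels for each test tuple. One might suspect that these few outliers do the damage, and that the oracle could be saved if \emph{every} training label were accurate to within $\delta$. The next theorem removes the outliers. We call a subset of $\Omega^k$ \emph{wide} if its projection onto the first factor $\Omega$ has size $\cc$. Every measurable set of positive measure is wide.

\begin{theorem}\label{thm:unif}
Let $\delta>0$, let $F$ be a non-empty finite subset of a $\delta$-component, and let $\mathcal K$ be a non-empty family of wide sets. Assume either that $|\mathcal K|<\cc$, or that $|\mathcal K|=\cc$ and $\diamondsuit_{\cc}$ holds. Then, for every predictor, there is a labelling $f$ such that
\[
D(f)\coloneqq\{X\in\Omega^k:\err_\delta(f,X)\geq\rad F\}
\]
meets every member of $\mathcal K$. In particular:
\begin{enumerate}
\item[(i)] For every cardinal $\lambda<\cc$, there is $f$ such that $D(f)$ is dense and its members have at least $\lambda$ distinct first coordinates.
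\item[(ii)] If $\diamondsuit_{\cc}$ holds or $\cof(\mathcal N)<\cc$, then there is $f$ with $\mu^*(D(f))=1$. In this case, $r_\delta(M)$ is also the optimal almost sure bound for $\err_\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Instead of discarding an initial part of the labelling, we shall guess it in advance.

\medskip\noindent\emph{Step 1: Tasks.}
Put $\kappa\coloneqq(|\mathcal K|+\aleph_0)^+$ in the first case and $\kappa\coloneqq\cc$ in the second. Then $\kappa\leq\cc$ is regular and uncountable. By Solovay's splitting theorem \cite[Theorem 8.10]{Jech}, it can be partitioned into stationary sets $S_K$, for $K\in\mathcal K$. Since each $K$ is wide, we can recursively choose tuples $X_\xi$, for $\xi<\kappa$, with distinct first coordinates and with $X_\xi\in K$ whenever $\xi\in S_K$. We identify $\xi$ with the first coordinate of $X_\xi$, so that $\kappa\subseteq\Omega$. All intervals and clubs below refer to the order of $\kappa$.

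There are sets $R_\beta\subseteq M^\beta\times\mathcal K$, for $\beta<\kappa$, each of size less than $\kappa$, with the following property:
\begin{equation}\label{eq:guess}
\begin{gathered}
\text{for every labelling $f$, every $K\in\mathcal K$ and every club $C$ with $0\in C$,}\\
\text{there is $\beta\in C$ such that $(f|_\beta,K)\in R_\beta$.}
\end{gathered}
\end{equation}
In the first case, take $R_0\coloneqq\{\emptyset\}\times\mathcal K$ and let all other $R_\beta$ be empty. In the second case, $|M\times\mathcal K|=\cc$, so we may regard the maps $h_\beta$ from $\diamondsuit_{\cc}$ as taking values in $M\times\mathcal K$. If $\beta>0$ and $h_\beta$ has the form $\xi\mapsto(\sigma(\xi),K)$, put $R_\beta\coloneqq\{(\sigma,K)\}$. Otherwise, let $R_\beta$ be empty. Guessing the map $\xi\mapsto(f(\xi),K)$ yields \eqref{eq:guess}. We call the members of $R_\beta$ the \emph{tasks at $\beta$}.

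\medskip\noindent\emph{Step 2: Conditions and sweeps.}
In this proof, a \emph{condition} is a partial function $q$ with domain in $\kappa$ whose set $\kappa\setminus\dom q$ of \emph{free points} is a club. Increasing unions of fewer than $\kappa$ conditions are conditions. Let $q^\beta$ be the restriction of $q$ to $(\beta,\kappa)$, and let $\mathcal C_\beta$ be the family of all such restrictions. If $u\in\mathcal C_\beta$ extends $q^\beta$, then $q\cup u$ is a condition that agrees with $q$ on $[0,\beta]$, in domain as well as in values. \emph{Serving} a task at $\beta$ will always mean replacing the current condition $q$ by such a union.

A \emph{sweep} from a condition $q_0$ is the following recursion over $\eta<\kappa$. Given $q_\eta$, let $\beta_\eta$ be the term of index $\eta$ in the increasing enumeration of its free points. Serve the tasks at $\beta_\eta$ one after the other, in some well-order, and call the result $q_{\eta+1}$. Take unions at all limits. Since $|R_{\beta_\eta}|<\kappa$, every $q_\eta$ is a condition.

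From step $\eta$ onwards, nothing changes on $[0,\beta_\eta]$. Hence the $\beta_\eta$ are strictly increasing, and they are exactly the free points of $\bigcup_{\eta<\kappa}q_\eta$. They form an unbounded set. This set is also closed, because it coincides on each $[0,\beta_\eta]$ with the free set of $q_\eta$. We have shown that
\begin{equation}\label{eq:sweep}
\text{a sweep ends in a condition, and it serves exactly the tasks at the free points of that condition.}
\end{equation}
Moreover, if $0$ is free at the start, then it remains free.

\medskip\noindent\emph{Step 3: The first sweep.}
Start with the empty condition. To serve a task $(\sigma,K)$ at $\beta$ when the current condition is $q$, choose a free point $\xi>\beta$ in the stationary set $S_K$. Extend $q^\beta$ to $u$ by assigning the value $1$ to all free points in $(\beta,\xi]$. The free points above $\xi$ still form a club, so $u\in\mathcal C_\beta$.

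For a chain $\mathbf v$ of length $n$ in $\mathcal C_\beta$, let $g_{\sigma,\mathbf v}$ be the labelling that equals $\sigma$ on $[0,\beta)$ and $f_{\mathbf v}$ elsewhere. Positions for this task refer to $\mathcal C_\beta$ and to
\[
\varphi(\mathbf v)\coloneqq J\big(P(X_\xi,g_{\sigma,\mathbf v})\big).
\]
By Lemma \ref{lem:secure}, there are $u'\supseteq u$ and $j$ such that $(u')$ is $j$-secure. Let $u''$ arise from $u'$ by changing its value at $\xi$ to $j$.

The position $(u'')$ is again $j$-secure. Indeed, changing the value at $\xi$ is an order isomorphism from the extensions of $u'$ in $\mathcal C_\beta$ onto those of $u''$. It alters each $g_{\sigma,\mathbf v}$ only at $\xi$. Since $P(X_\xi,\cdot)$ does not see the label at $\xi$, it preserves $\varphi$.

As $\xi$ was free, $u''$ still extends $q^\beta$. Record $\xi$, $j$ and the position $(u'')$ for the task, and replace $q$ by $q\cup u''$. Let $p_0$ be the result of this sweep.

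\medskip\noindent\emph{Step 4: The remaining sweeps.}
For $\ell=1,\dots,n$, perform a sweep from $p_{\ell-1}$ and call its result $p_\ell$. Any task met in this sweep is at a point $\beta$ that is free in $p_0,\dots,p_{\ell-1}$. By \eqref{eq:sweep}, it was served in all earlier sweeps. So it has a recorded secure position of length $\ell-1$, whose last entry is contained in the restriction $q^\beta$ of the current condition. We serve the task by advancing past $q^\beta$, recording the new position, and adding its last entry to $q$.

Let $f$ be the staircase of $(p_1,\dots,p_n)$, and let $K\in\mathcal K$. By \eqref{eq:guess}, there is a free point $\beta$ of $p_n$ such that $(\sigma,K)\in R_\beta$, where $\sigma\coloneqq f|_\beta$. This task was served in every sweep. Its recorded data $\xi$, $j$ and $\mathbf v$ satisfy
\[
X_\xi\in K,\qquad p_0(\xi)=j,\qquad\varphi(\mathbf v)=j,\qquad
v_1\subseteq p_1^\beta\subseteq\dots\subseteq v_n\subseteq p_n^\beta.
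\]
Put $g\coloneqq g_{\sigma,\mathbf v}$. On $[0,\beta)$, we have $g=\sigma=f$. At $\beta$ and outside $\kappa$, both labellings equal $o$. On $(\beta,\kappa)$, Lemma \ref{lem:interlace} applies. Thus $\rho(f,g)\leq\delta$ everywhere. Since $f(\xi)=a_j$ and $J(P(X_\xi,g))=j$, inequality \eqref{eq:J} gives $X_\xi\in D(f)\cap K$.

\medskip\noindent\emph{Step 5: The two consequences.}
For (i), let $\mathcal K$ consist of a countable base of non-empty open sets, together with the sets $B\times\Omega^{k-1}$, where $B$ runs through $\lambda$ disjoint subsets of $\Omega$ of size $\cc$.

For (ii) under $\diamondsuit_{\cc}$, let $\mathcal K$ be the family of all compact sets of positive measure. If instead $\cof(\mathcal N)<\cc$, we use the theorem of Cicho\'n, Kamburelis and Pawlikowski \cite{CKP}: there is a family $\mathcal B$ of $\cof(\mathcal N)$ measurable sets of positive measure such that every measurable set of positive measure contains one of them up to a null set. Let $\mathcal K$ consist of the sets $B\setminus N$, where $B\in\mathcal B$ and $N$ runs through a cofinal family of $\cof(\mathcal N)$ null sets. Then $|\mathcal K|<\cc$, and every measurable set of positive measure contains a member of $\mathcal K$.
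\end{proof}

A predictor that is insensitive to noise must therefore already fail on clean data. To state this, let $Q$ be the quotient map of the Banach space $\ell_\infty(\Omega)$ of all bounded real functions by the closed subspace of those that vanish almost everywhere. Note that $\|Qf-Qg\|\leq\delta$ whenever $|f-g|\leq\delta$ almost everywhere. Every right inverse $s$ of $Q$ defines a predictor for $M=[0,1]$ by
\[
P_s(X,g)\coloneqq\min\big\{1,\max\{0,s(Qg)(x_1)\}\big\},
\]
and for each $f$ we have $P_s(X,f)=f(x_1)$ for almost all $X$.

\begin{corollary}\label{cor:stable}
Let $M=[0,1]$ and $\delta,\epsilon>0$.
\begin{enumerate}
\item[(i)] Suppose that a predictor satisfies $|P(X,f)-P(X,g)|\leq\epsilon$ for all $X$ whenever $|f-g|\leq\delta$ almost everywhere. Then there is $f$ such that $|P(X,f)-f(x_1)|\geq\frac12-\epsilon$ on a set of outer measure one. If $\diamondsuit_{\cc}$ holds or $\cof(\mathcal N)<\cc$, it suffices to assume the inequality when $|f-g|\leq\delta$ everywhere.
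\item[(ii)] No right inverse of $Q$ is uniformly continuous on the closed unit ball.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorems \ref{thm:ess} and \ref{thm:unif} with $F=\{0,1\}$ and the triangle inequality. If $s$ were a right inverse as in (ii), then $P_s$ would satisfy the assumption of (i) with $\epsilon=1/4$ and some $\delta>0$. This is impossible, since $P_s$ is correct almost everywhere.
\end{proof}

We close with two examples that mark the limits of these lower bounds.

\begin{proposition}\label{prop:sharp}
Let $M=[0,1]$.
\begin{enumerate}
\item[(i)] There is a predictor such that, for every $f$ and $\epsilon>0$, there is $\delta>0$ with $\err^{\mathrm{ess}}_\delta(f,X)\leq\epsilon$ for almost all $X$.
\item[(ii)] There is a predictor such that, for every $f$ and all $\delta,\epsilon>0$, we have $\err^{\mathrm{ess}}_\delta(f,X)\leq\delta+\epsilon$ on a set of outer measure one. If $f$ is measurable, then $\err^{\mathrm{ess}}_\delta(f,X)\leq\delta$ for almost all $X$.
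\end{enumerate}
\end{proposition}
\begin{proof}
By the Bartle--Graves theorem \cite{BG}, every bounded linear surjection between Banach spaces has a continuous right inverse. If $s$ is one for $Q$, then continuity at $Qf$ shows that $P_s$ satisfies (i).

For (ii), let $g^*$ be the measurable upper envelope of $g$, that is, the almost everywhere least measurable function with $g^*\geq g$ almost everywhere. Let $P(X,g)$ be the upper limit, as $t\to0$, of the averages of $g^*$ over $\{y\in\Omega:|y-x_1|<t\}$. If $|f-g|\leq\delta$ almost everywhere, then the same holds for $f^*$ and $g^*$, so $|P(X,f)-P(X,g)|\leq\delta$ for all $X$. By Lebesgue's differentiation theorem, $P(X,f)=f^*(x_1)$ for almost all $x_1$. The set $\{x:|f^*(x)-f(x)|<\epsilon\}$ has outer measure one, as otherwise $f^*$ could be lowered by $\epsilon$ on a set of positive measure. The first claim now follows from \eqref{eq:fubini}. The second holds because $f^*=f$ almost everywhere for measurable $f$.
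\end{proof}

\section{Discussion}

In the model of \cite{DLphi}, the quality of the data matters after all, and continuum many labels do not compensate for an arbitrarily small loss of precision. The transition can be abrupt. For labels in $\{0,1/N,\dots,1\}$, Theorem \ref{thm:ess} gives an optimal error of $0$ if $\delta<1/N$, and of at least $1/2$ if $\delta\geq1/N$. For every connected label space, a constant guess is optimal at every positive noise level. Neither the dimension $d$ nor the architecture of a network enters these bounds.

The labelling in our theorems is fixed before the test points are drawn, while the noise is chosen afterwards, as is usual for adversarial examples. This is necessary: if the perturbed labelling $g$ were fixed first, the original oracle would almost surely return $g(x_1)$ and err by at most $\delta$. By Proposition \ref{prop:sharp}(i), the bad labelling must also be allowed to depend on $\delta$. By Proposition \ref{prop:sharp}(ii), for $\delta<1/2$ one cannot require the set of failures to contain a measurable set of positive measure.

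The axiom of choice works on both sides. In Solovay's model \cite{Solovay}, which is obtained from an inaccessible cardinal, dependent choice holds and every labelling is measurable. There, the averaging predictor of Proposition \ref{prop:sharp}(ii) is almost surely exact and $1$-Lipschitz. So the axiom that is used to build the oracle of \cite{DLphi} is also what rules out a robust one.

\section*{Disclaimer}

Theorem \ref{thm:ess} and Theorem \ref{thm:unif}(i) use no axioms beyond ZFC. We have not determined whether the additional hypothesis in Theorem \ref{thm:unif}(ii) can be dropped. That hypothesis holds in the constructible universe. Hence ZFC, if consistent, cannot prove that some predictor for labels in $[0,1]$ guarantees $\err_\delta<1/2$ almost surely for some $\delta>0$. Any model containing such a predictor must satisfy $\cof(\mathcal N)=\cc$ and violate $\diamondsuit_{\cc}$.

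\end{document}
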